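# Special treewidth and the size of Tree Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree Decision Diagrams (TDD) generalize OBDD by replacing the variable order with a vtree. We ask which graph width measure determines their size. For constraint networks over large domains written in binary, the answer is Courcelle's *special treewidth*: on a fixed graph of special treewidth $s$, the worst-case TDD size for domain size $D$ is $D^{s+1\pm o(1)}$. We then determine what primal treewidth $k$ alone guarantees. The worst-case TDD width is $2^{\Theta(2^k)}$ for CNF formulas and $2^{\Theta(k^{d-1})}$ for $d$-CNF formulas with fixed $d\ge2$. This refutes the bound $2^k$ stated in the April 2026 preprint that introduced TDD. For $d$-CNF with $n$ variables, we give the tight trade-off between width and the number of auxiliary variables, when there are fewer than $\lfloor n/k^8\rfloor$ of these. Finally, we show that formulas of MIM-width $2$ can require TDDs of size exponential in their number of variables.

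## 1 Introduction

A central task of *knowledge compilation* [9] is to say which systems of constraints have small representations in a given language. The usual answer is a width measure of a graph associated with the constraints. A CNF formula with $n$ variables and pathwidth $k$ has an OBDD of size $2^{O(k)}n$ [11]. Under the weaker assumption of treewidth $k$, OBDDs may need size $n^{\Omega(k)}$ [16], while decision-DNNF and SDD still achieve $2^{O(k)}n$ [15].

Capelli, Choi, Mengel, Muñoz and Van den Broeck [7] recently introduced Tree Decision Diagrams (TDD). These are structured along a vtree but keep the efficient apply operation and the minimal canonical form of OBDD. The least width of a TDD for a function is its *factor width*, which Bova and Szeider [6] bounded by a double exponential in circuit treewidth. Section 6 of [7] states single exponential bounds for primal, incidence and circuit treewidth, which would make TDD as good as SDD on such inputs. (We refer throughout to the arXiv version of April 2026; the proceedings version may differ.) Later work has shown that OBDD simulate TDD quasi-polynomially [2] and that the vtree of a TDD can be changed in output-polynomial time [2, 10].

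In this paper, we ask which width measure is to TDD what pathwidth is to OBDD. It turns out to be *special treewidth*, a measure between treewidth and pathwidth that Courcelle [8] introduced to obtain smaller automata for monadic second-order properties. For every fixed graph, special treewidth plus one is the exact exponent of the worst-case TDD size of constraint networks on that graph, as the domain grows. Exact exponents of this kind are known for monotone arithmetic computation, where treewidth, pathwidth and treedepth correspond to circuits, branching programs and formulas [13].

Special treewidth is unbounded on graphs of treewidth $2$, so the single exponential bounds of [7] cannot hold. We find the correct bounds for primal treewidth. The double exponential of [6] is necessary for CNF formulas, and for $d$-CNF the exponent is $\Theta(k^{d-1})$. In particular, some monotone 3-CNF formulas of treewidth at most $\log n$ need TDDs of size $n^{\Omega(\log n)}$, even with $n^{1-\varepsilon}$ arbitrary auxiliary variables. Rectangle covers and matrix rank alone cannot show this, since these formulas have small structured d-DNNFs.

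The qualitative claim of [7], that bounded treewidth gives TDDs of FPT size, remains true. Single exponential compilation of CNF formulas of primal treewidth $k$ can also be recovered, by adding $O(kn)$ copies of variables.

Section 2 fixes notation. Section 3 relates TDD to special treewidth, and Section 4 treats bounded treewidth. Section 5 compares TDD with other languages and answers a question of [7] on MIM-width. Statements marked with $(\star)$ are proved in the appendix.

## 2 Preliminaries

**Boolean functions.** We write $2^X$ for the set of assignments of $X$, and logarithms are in base $2$. For a function $f$ over $X$ and $\tau\in2^Y$ with $Y\subseteq X$, the *subfunction* $f[\tau]$ is the function over $X\setminus Y$ obtained by fixing $Y$ to $\tau$. Let $S_f(Y)$ be the number of distinct satisfiable subfunctions $f[\tau]$ with $\tau\in 2^Y$.

A *vtree* $T$ over $X$ is a rooted full binary tree whose leaves are the variables. We write $X_t$ for the set of variables below node $t$. The *factor width* is given by $\mathsf{fw}(f,T)=\max_tS_f(X_t)$ and $\mathsf{fw}(f)=\min_T\mathsf{fw}(f,T)$.

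**TDD.** A TDD respecting $T$ has a set of *$t$-nodes* for each node $t$ of $T$. At a leaf $x$, they are labeled by $x$, $\neg x$, $1$ or $0$, and no two have a common model. If $t$ has children $t_1,t_2$, then each $t$-node has a set of *input pairs* $(g_1,g_2)$, where $g_i$ is a $t_i$-node, and computes the disjunction of the functions $g_1\wedge g_2$. No pair is an input of two nodes. One node at the root is the output. The *size* is the total number of input pairs, and the *width* is the maximum over $t$ of the number of $t$-nodes.

**Proposition 1** ([7, Section 5]). *Let $f$ be satisfiable. In a TDD for $f$, all models of a $t$-node induce the same subfunction of $f$. For every vtree $T$, there is a TDD for $f$ respecting $T$ with exactly $S_f(X_t)$ $t$-nodes for each $t$.*

For $t$ with children $t_1,t_2$, let $P_f(t)$ be the number of distinct pairs $\big(f[\tau|_{X_{t_1}}],f[\tau|_{X_{t_2}}]\big)$, where $\tau$ ranges over the models of $f$. Each model satisfies an input pair at $t$, and this input pair determines the two subfunctions. Hence every TDD for $f$ respecting $T$ has size at least $P_f(t)$. In particular, its size is at least $\mathsf{fw}(f)$ when $|X|\geq2$.

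**Graphs of formulas.** A CNF formula over $X$ is viewed as a function of all of $X$. It is a *$d$-CNF* if its clauses have at most $d$ literals, and *monotone* if no literal is negative. Its *primal graph* joins two variables when they share a clause. Its *incidence graph* joins each clause to its variables.

An edge *leaves* a vertex set $Y$ if exactly one of its ends is in $Y$. Among the ends of edges leaving $Y$, let $\mathsf{in}(Y)$ be those in $Y$ and $\mathsf{out}(Y)$ those outside $Y$. These two boundaries limit the number of subfunctions very differently.

**Lemma 2.** *Let $F$ be a CNF formula over $V(G)$ whose primal graph is a subgraph of $G$, and let $Y\subseteq V(G)$. Then*
$$S_F(Y)\le 2^{|\mathsf{in}(Y)|}\qquad\text{and}\qquad S_F(Y)\le 2^{2^{|\mathsf{out}(Y)|}}.$$
*If $F$ is a $d$-CNF, then also $S_F(Y)\le2^{(2|\mathsf{out}(Y)|+1)^{d-1}}$.*

*Proof.* If $F[\tau]$ is satisfiable, then $\tau$ satisfies all clauses inside $Y$. So $F[\tau]$ is determined by what remains of the clauses that meet both $Y$ and its complement. This remainder depends only on $\tau|_{\mathsf{in}(Y)}$ and is a function over $\mathsf{out}(Y)$. For a $d$-CNF, it is a set of clauses over $\mathsf{out}(Y)$ with at most $d-1$ literals each. ∎

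**Special treewidth.** A *tree decomposition* of $G$ assigns a bag $B_p\subseteq V(G)$ to each node $p$ of a rooted tree. Every edge lies in a bag, and the nodes whose bags contain a given vertex form a non-empty subtree. Its *width* is the largest bag size minus one. It is *special* if each of these subtrees is a *vertical path*, that is, a path from a node to itself or to one of its ancestors. The *treewidth* is the least width of a tree decomposition, and the *special treewidth* $\mathsf{sptw}(G)$ is the least width of a special one [8].

Special treewidth lies between treewidth and pathwidth. It is at most $1$ on trees. Adding a vertex adjacent to all others gives graphs of treewidth at most $2$ and unbounded special treewidth [8]. Indeed, every triangle lies in a bag, so the bags containing the new vertex yield a path decomposition of the tree.

## 3 TDD and special treewidth

By Lemma 2, a vtree is cheap if its sets $X_t$ have small *inner* boundaries. This suggests placing each variable at the lowest bag containing it. In a general tree decomposition there may be several such bags, in different branches, whereas a vtree has only one leaf for the variable. A special decomposition has no such conflict.

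**Theorem 3** $(\star)$. *Given a CNF formula $F$ with $n$ variables and a special tree decomposition of width $s$ of its primal graph, one can construct in polynomial time a vtree on which every set of clauses $F'\subseteq F$ has a TDD of width at most $2^{s+1}$ and size at most $n2^{s+1}$.*

The bottom-up compiler of [7] conjoins the clauses one at a time and minimizes after each step. On this vtree, it therefore runs in time $2^{O(s)}$ times a polynomial in the size of $F$, for any order of the clauses.

**Constraint networks.** To show that this bound is optimal on every graph, we let vertices take values in $\{0,1\}^b$. Let $G^{(b)}$ be obtained from $G$ by replacing each vertex $v$ with a clique $x_v$ of $b$ variables, called a *block*, and joining blocks of adjacent vertices completely. A *constraint network on $G$ with domain size $2^b$* is a CNF formula over $V(G^{(b)})$ whose primal graph is a subgraph of $G^{(b)}$. Let $\mathsf{tdd}(G,b)$ be the maximum, over these networks, of the size of a smallest TDD. The vtree is arbitrary and may split the blocks.

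**Theorem 4** $(\star)$. *Let $G$ be a non-empty graph, $m=\mathsf{sptw}(G)+1$ and $b\ge2$. Then*
$$\left(\frac{2^b}{2^{15}m^5b^2}\right)^{m}\ \le\ \mathsf{tdd}(G,b)\ \le\ b\,|V(G)|\,2^{bm}.$$
*The lower bound holds for a network in which each clause involves at most two blocks. In particular,*
$$\lim_{b\to\infty}\frac{\log\mathsf{tdd}(G,b)}{b}=\mathsf{sptw}(G)+1 .$$

The hard network describes the homomorphisms from $G$ to a random graph on a subset of $\{0,1\}^b$. Random targets were also used by Berkholz and Vinall-Smeeth [3] for lower bounds in terms of treewidth. The new step is that every vtree defines a special tree decomposition of $G$. A vertex enters the bags once almost all of its block has been read, and it stays until the same is true of its neighbors. Randomness then forces the TDD to remember almost all bits of the blocks in a bag.

**Corollary 5.** *Let $\mathcal G$ be a class of graphs. All constraint networks on graphs of $\mathcal G$ have TDDs of size polynomial in the number of vertices and the domain size if and only if $\mathcal G$ has bounded special treewidth.*

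*Proof.* One direction is the upper bound of Theorem 4. Conversely, suppose the polynomial has degree $c$. Fixing $G\in\mathcal G$ and letting $b$ grow gives $\mathsf{sptw}(G)+1\le c$. ∎

## 4 Bounded treewidth

We first locate the gap in the argument of [7] for primal treewidth. It counts the subfunctions induced by the set of all variables that occur in bags at or below a node. This set does have a small inner boundary. However, the sets of two siblings can overlap, so shared variables must be removed to obtain a vtree. After their removal, only the outer boundary is known to be small.

We show that no choice of vtree avoids the resulting loss, even with some auxiliary variables. A function $g$ over $X\cup Z$ is an *encoding* of $f$ if $f\equiv\exists Z.g$. Let $\mathsf{fw}_e(f)$ be the least factor width of an encoding with $|Z|\le e$, so that $\mathsf{fw}_0=\mathsf{fw}$.

**The hard formulas.** Let $A$ be a set of $a\ge1$ *selector* variables. A list $\Lambda=(\lambda_1,\dots,\lambda_N)$ of clauses over $A$ is *independent* if there are $\alpha_0,\dots,\alpha_N\in2^A$ such that $\alpha_j$ falsifies $\lambda_i$ exactly when $i=j$. We use two examples:

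- distinct monotone clauses of the same positive length;
- at most $2^a-1$ distinct clauses that each contain exactly one literal of every selector.

Fix $1\le q\le N$. Let $R_0$ be a path with $2N$ vertices, rooted at one end. Let $R_{h+1}$ consist of a new root joined to the roots of three copies of $R_h$. The graph $W_h$ consists of a sequence of $2q-1$ copies of $R_h$, called *layers*, with each vertex joined to its copy in the next layer. The copies of one vertex form a *column*. Each layer is built from $3^h$ copies of $R_0$, which we call *tails*. The graph $W_h$ is connected, has maximum degree at most $6$, and has at most $6qN3^h$ vertices.

The variables of $F(\Lambda,q,h,M)$ are the selectors and the vertices of $M$ disjoint copies of $W_h$. Its clauses are:

- $u\vee v$, for every edge $uv$;
- $z_{2j}\vee\lambda_j$, for every tail $z_1,\dots,z_{2N}$ and every $j\le N$.

Its primal treewidth is at most $a+4q-3$: use bags consisting of $A$ and two adjacent columns.

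**Proposition 6** $(\star)$. *If $\Lambda$ is independent, $h\geq1$ and $M\ge2(a+e)hq$, then*
$$\mathsf{fw}_e\big(F(\Lambda,q,h,M)\big)\ \ge\ 2^{\min(N,\,hq/61)}.$$

The edge clauses are a variant of Razgon's hard formulas for read-once branching programs [16]. On their own, they are easy for TDD. The selectors play the role of the added vertex in Courcelle's example. A subtree that contains a whole tail but no selector must record which of the $N$ clauses $\lambda_j$ have become necessary. To avoid this cost, the vtree must absorb $W_h$ gradually along a path, and it then pays the same price as an OBDD.

**Theorem 7** $(\star)$. *Let $k\ge2$. Every CNF formula of primal treewidth at most $k$ has factor width at most $2^{2^{k+1}}$. Some such formula has factor width at least $2^{2^{k-1}-1}$.*

**Auxiliary variables.** The obstacle is that one variable is needed in several branches. Copying variables removes it, and fewer copies remove it in part.

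**Proposition 8** $(\star)$. *Given a CNF formula $F$ with $n$ variables, a tree decomposition of width $k$ of its primal graph and an integer $L\ge1$, one can construct in polynomial time:*

- *a CNF encoding $F'$ of $F$ with at most $2n(k+1)/L$ auxiliary variables, each forced to equal a variable of $F$;*
- *a special tree decomposition of the primal graph of $F'$ with bags of size at most $(k+1)(4+\log L)$.*

For $L=1$, Theorem 3 gives a TDD of width at most $16^{k+1}$ whose models are in bijection with those of $F$. Bottom-up compilation thus counts models in time single exponential in $k$ after this preprocessing. For bounded clause length, we now show that arbitrary auxiliary variables do no better than copies, up to a constant factor in the exponent.

**Theorem 9** $(\star)$. *Fix $d\ge2$. Let $k\ge\max(8,2d)$ and $e\ge0$, and assume $\rho:=n/(e+1)\ge k^8$. The maximum of $\mathsf{fw}_e(F)$ over $d$-CNF formulas $F$ with at most $n$ variables and primal treewidth at most $k$ is*
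$$2^{\Theta\left(\min\left(k^{d-1},\ k\log\rho\right)\right)},$$
*where the constants depend only on $d$. The lower bound holds for monotone formulas with at most $4n$ clauses.*

With $e=0$ and no limit on $n$, the worst-case width is therefore $2^{\Theta(k^{d-1})}$. A single exponential bound holds for 2-CNF and fails from 3-CNF on.

## 5 Comparing TDD with other compilation targets

**Decision-DNNF and OBDD.** Theorem 9 with $d=3$ and $k=\lfloor\log n\rfloor$ gives the following.

**Corollary 10.** *Fix $0<\varepsilon<1$. For all large $n$, there is a monotone 3-CNF formula with at most $n$ variables, at most $4n$ clauses and primal treewidth at most $\log n$ for which every TDD has size $n^{\Omega(\log n)}$. The same holds for all its encodings with at most $n^{1-\varepsilon}$ auxiliary variables.*

Formulas of primal treewidth $k$ have decision-DNNFs respecting a vtree of size $2^{O(k)}n$ [15], so TDD do not polynomially simulate this language. They also have OBDDs of size $n^{O(k)}$ [11]. On the formulas of Corollary 10, TDDs are thus at most polynomially smaller than OBDDs. The quasi-polynomial separation of TDD from OBDD in [7] is unaffected, because the hard formulas of [16] are 2-CNFs.

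**Incidence and circuit treewidth.** The incidence treewidth of a formula is at most its primal treewidth plus one. A monotone CNF formula is also a circuit whose graph is the incidence graph with one extra vertex. Hence Corollary 10 rules out TDDs of size $2^{o(k^2)}$ times a polynomial in the input size, whether $k$ is the primal, incidence or circuit treewidth.

**MIM-width.** A vertex order of a graph has *MIM-width* at most $w$ if, for every prefix, the bipartite graph of edges leaving it has no induced matching with more than $w$ edges. Such an order bounds the usual tree-based MIM-width as well. Formulas whose incidence graphs have bounded MIM-width have polynomial-size structured d-DNNFs [4], and [7] asks whether they have small factor width. They do not.

**Theorem 11** $(\star)$. *For infinitely many $n$, there is a CNF formula with $n$ variables and $O(n)$ clauses whose incidence graph has a vertex order of MIM-width at most $2$ and whose factor width is $2^{\Omega(n)}$.*

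The construction uses two groups of variables, each acting as selectors for the other. They are connected by an expander, as in the OBDD lower bounds of Bova and Slivovsky [5].

## 6 Conclusion

On constraint networks over large domains, the worst-case size of TDD is governed exactly by special treewidth. For CNF formulas, treewidth gives a weaker guarantee, which depends on the clause length. The difference comes from variables shared between branches of a decomposition, and it disappears when enough of them are copied.

Two questions seem worth pursuing. Theorem 4 is only informative for large domains, and it would be good to have a measure that describes the worst case on each primal graph with Boolean domains. By Lemma 2, it would have to account for both inner and outer boundaries. On the practical side, Proposition 8 suggests testing whether TDD compilers benefit from copying frequently occurring variables before choosing a vtree.

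## References

1. A. Amarilli, F. Capelli, M. Monet, P. Senellart. Connecting knowledge compilation classes and width parameters. *Theory Comput. Syst.* 64, 2020.
2. C. Berkholz, M. Micun, I. Razgon. Restructuring tree decision diagrams. arXiv:2609.21842, 2026.
3. C. Berkholz, H. Vinall-Smeeth. A dichotomy for succinct representations of homomorphisms. ICALP 2023.
4. S. Bova, F. Capelli, S. Mengel, F. Slivovsky. On compiling CNFs into structured deterministic DNNFs. SAT 2015.
5. S. Bova, F. Slivovsky. On compiling structured CNFs to OBDDs. arXiv:1411.5494, 2014.
6. S. Bova, S. Szeider. Circuit treewidth, sentential decision, and query compilation. PODS 2017.
7. F. Capelli, Y. Choi, S. Mengel, M. Muñoz, G. Van den Broeck. A canonical generalization of OBDD. arXiv:2604.05537, April 2026. Conference version in SAT 2026.
8. B. Courcelle. On the model-checking of monadic second-order formulas with edge set quantifications. *Discrete Appl. Math.* 160, 2012.
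9. A. Darwiche, P. Marquis. A knowledge compilation map. *J. Artif. Intell. Res.* 17, 2002.
10. A. de Colnet, S. Szeider. Factor rank: a canonical algebraic generalization of tree decision diagrams. arXiv:2611.10842, 2026.
11. A. Ferrara, G. Pan, M. Y. Vardi. Treewidth in verification: local vs. global. LPAR 2005.
12. S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.
13. B. Komarath, A. Pandey, C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. ICALP 2022.
14. E. Korach, N. Solel. Tree-width, path-width, and cutwidth. *Discrete Appl. Math.* 43, 1993.
15. U. Oztok, A. Darwiche. On compiling CNF into decision-DNNF. CP 2014.
16. I. Razgon. On the read-once property of branching programs and CNFs of bounded treewidth. *Algorithmica* 75, 2016.

## A Proofs for Section 3

**Proof of Theorem 3.** For a variable $v$, let $\mathsf{low}(v)$ be the lowest node whose bag contains $v$. It lies in the subtree of every node whose bag contains $v$. Let $Y_p$ be the set of $v$ with $\mathsf{low}(v)$ in the subtree of $p$. Then $Y_p$ is the disjoint union of the sets $Y_{p'}$ for the children $p'$ of $p$ and the singletons $\{v\}$ with $\mathsf{low}(v)=p$. Call these sets the *parts* of $p$.

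Every part $Y$ of $p$ satisfies $\mathsf{in}(Y)\subseteq B_p$. This is clear for the singletons. If $v\in Y_{p'}\setminus B_p$, then all bags containing $v$ lie in the subtree of $p'$. Each neighbor of $v$ occurs in one of them and so belongs to $Y_{p'}$. Thus $v\notin\mathsf{in}(Y_{p'})$. It follows that every union $Y$ of parts of $p$ satisfies $\mathsf{in}(Y)\subseteq Y\cap B_p$.

Working bottom-up, build a vtree for each non-empty $Y_p$ by joining the vtrees of its non-empty parts in any way. The children $t_1,t_2$ of an internal node are then disjoint unions of parts of a single node $p$, so
$$|\mathsf{in}(X_{t_1})|+|\mathsf{in}(X_{t_2})|\le|B_p|\le s+1 .$$
By Lemma 2, $S_{F'}(X_{t_1})\,S_{F'}(X_{t_2})\le2^{s+1}$ for every $F'\subseteq F$. If $F'$ is satisfiable, the TDD of Proposition 1 therefore has width at most $2^{s+1}$, and at most $2^{s+1}$ input pairs at each of the $n-1$ internal nodes. The unsatisfiable case is trivial. ∎

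An *$r$-cube* is a subset of $\{0,1\}^b$ obtained by leaving $r$ coordinates free and fixing the others. We write $\mathbf 0$ for the zero vector.

**Lemma 12.** *Let $m\ge1$ and $r=\lceil\log(64m^2b)\rceil$, and assume $r\le b$. There are a set $U\subseteq\{0,1\}^b$ containing $\mathbf 0$ and a symmetric relation $\sim$ on $\{0,1\}^b$, relating $\mathbf 0$ to every vector, with the following properties. For every $r$-cube $Q$ and every set $D$ of at most $m$ vectors, put*
$$Q_D=\{y\in Q\cap U\mid y\sim w\text{ for all }w\in D\}.$$

1. *For every $w'\notin D\cup\{\mathbf 0\}$, some $y\in Q_D$ has $y\not\sim w'$. In particular, $Q_D\neq\emptyset$.*
2. *For every $z\ne\mathbf 0$ that vanishes on the free coordinates of $Q$, some $y\in Q_D$ has $y\oplus z\notin U$.*

*Proof.* Put each non-zero vector in $U$ with probability $1/2$. Make each unordered pair of distinct non-zero vectors unrelated with probability $1/(2m)$, and relate all other pairs. All choices are independent.

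Fix one requirement. Discard from $Q$ the vectors in $D\cup\{\mathbf 0,w'\}$ in case 1, and those in $D\cup\{\mathbf 0,z\}$ in case 2. At least $2^r-m-2\ge2^{r-1}$ candidates $y$ remain. The events that they are witnesses depend on disjoint sets of random choices; in case 2, this uses $y\oplus z\notin Q$.

Since $(1-\frac1{2m})^m\ge\frac12$, a candidate is a witness with probability at least $\frac12\cdot\frac12\cdot\frac1{2m}$ in case 1, and at least $\frac18$ in case 2. So the requirement fails with probability at most $\exp(-2^r/(16m))\le\exp(-4mb)$.

There are at most $3^b$ choices of $Q$, at most $3^{bm}$ choices of $D$, and at most $2\cdot2^b\le4^b$ choices of $w'$ or $z$. The number of requirements is thus at most $36^{mb}<\exp(4mb)$, and some outcome meets them all. Finally, $Q_D\ne\emptyset$ follows from property 1 because $2^b>m+1$. ∎

**Proof of Theorem 4.** Replacing vertices by blocks turns an optimal special decomposition of $G$ into a special decomposition of $G^{(b)}$ with bags of size at most $bm$. The upper bound follows from Theorem 3.

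For the lower bound, let $r=\lceil\log(64m^2b)\rceil$, so that $2^{2r}<2^{14}m^4b^2$. If $b<2r$, the claimed bound is below $1$ and any satisfiable network will do. Assume $b\ge2r$, and take $U$ and $\sim$ from Lemma 12. Let $F$ express that $x_v\in U$ for every vertex $v$ and $x_u\sim x_v$ for every edge $uv$, with one clause for each forbidden value or pair of values. Fix a vtree $T$.

*Step 1: a special decomposition of $G$.* Say that $v$ is *full* at a node $t$ if fewer than $r$ variables of $x_v$ lie outside $X_t$. Every vertex is full at the root. Since $b\ge2r$, no vertex is full at a leaf, or at two nodes with disjoint sets of variables. So the nodes at which $v$ is full form the path from some internal node $t_v$ to the root.

Say that $v$ is *open* at $t$ if it is full at $t$ and some neighbor is not. Define
$$B_t=\{v\mid t=t_v\}\cup\{v\mid v\text{ is open at a child of }t\}.$$
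The nodes at which $v$ is open form a possibly empty initial segment of the path from $t_v$ to the root. Hence the bags containing $v$ form a vertical path starting at $t_v$.

For an edge $uv$, let $t$ be the lowest node at which both ends are full. Either $t=t_v$, or $v$ is full at a child of $t$ at which $u$ is not. In both cases $v\in B_t$, and likewise $u\in B_t$. The bags thus form a special tree decomposition of $G$.

Some bag $B_t$ therefore contains a set $B$ of exactly $m$ vertices. The node $t$ is internal; let $t_1,t_2$ be its children.

*Step 2: many models.* For $v\in B$, call a variable of $x_v$ *active* if it lies in $X_t$ when $t=t_v$, or in $X_{t_i}$ when $v$ is open at $t_i$. All other variables, including those of blocks outside $B$, are inactive. Let $\mathcal M$ be the set of models of $F$ that set every inactive variable to $0$.

Each $v\in B$ has more than $b-r$ active variables, so its possible values split into at least $2^{b-2r}$ disjoint $r$-cubes. Choose values for the blocks of $B$ one at a time. By Lemma 12, each of these cubes contains a value in $U$ related to all earlier values. Every resulting assignment is a model, so $|\mathcal M|\ge2^{(b-2r)m}$.

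*Step 3: few models share their subfunctions.* Let $\tau,\tau'\in\mathcal M$ induce the same subfunction at $t_1$ and the same subfunction at $t_2$. Put $D=\{\tau(x_v)\mid v\in B\}$. We claim that
$$\tau'(x_v)\in D\cup\{\mathbf 0\}\quad\text{for all }v\in B.\tag{1}$$

Consider $i\in\{1,2\}$ and any vertex $u$ that is not full at $t_i$. Choose $r$ variables of $x_u$ outside $X_{t_i}$, and let $Q$ be the $r$-cube through $\tau(x_u)$ in which they are free. For $y\in Q_D$, resetting $x_u$ to $y$ in $\tau$ gives a model $\tau_y$ that agrees with $\tau$ on $X_{t_i}$. Let $\sigma_y$ agree with $\tau'$ on $X_{t_i}$ and with $\tau_y$ elsewhere. As the subfunctions at $t_i$ coincide, $\sigma_y$ is a model too.

We have $\sigma_y(x_u)=y\oplus z$, where $z$ marks the variables of $x_u$ in $X_{t_i}$ on which $\tau$ and $\tau'$ differ. So $y\oplus z\in U$ for all $y\in Q_D$, and property 2 gives $z=\mathbf 0$.

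Now let $v\in B$. If $t=t_v$, apply this with $u=v$ for both values of $i$. It gives $\tau'(x_v)=\tau(x_v)\in D$.

Otherwise $v$ is open at some $t_i$. Take for $u$ a neighbor of $v$ that is not full at $t_i$. Then $\sigma_y(x_u)=y$. Moreover $\sigma_y(x_v)=\tau'(x_v)$, because the variables of $x_v$ outside $X_{t_i}$ are $0$ in both $\tau$ and $\tau'$. So $y\sim\tau'(x_v)$ for all $y\in Q_D$, and property 1 gives (1).

By (1), at most $(m+1)^m$ members of $\mathcal M$ share a pair of subfunctions. Every TDD for $F$ respecting $T$ thus has size at least
$$P_F(t)\ \ge\ \left(\frac{2^{b-2r}}{m+1}\right)^m\ \ge\ \left(\frac{2^b}{2^{15}m^5b^2}\right)^m. \qquad ∎$$

## B Proofs for Section 4

The next lemma adapts the usual induction for linear layouts of trees and their products, as in [16], to chains that may add many vertices at once.

**Lemma 13.** *Let $\emptyset=Y_0\subseteq\dots\subseteq Y_\ell=V(W_h)$, and suppose that no difference $Y_i\setminus Y_{i-1}$ contains a tail. Then at least $hq$ edges leave some $Y_i$.*

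*Proof.* We show by induction on $h$ that, in addition, $i$ can be chosen so that at least $q$ layers meet $Y_i$ and at least $q$ layers meet its complement.

For $h=0$, take the first $i$ such that at least $q$ layers meet $Y_i$. At least $q$ of the $2q-1$ layers are disjoint from $Y_{i-1}$. Each is a tail, so none of them is contained in $Y_i$.

For $W_{h+1}$, restrict the chain to each of its three copies of $W_h$. Let $i_1\le i_2\le i_3$ be the indices given by induction, and put $Y=Y_{i_2}$. Let $W'$ be $W_{h+1}$ without the copy that gave $i_2$. The layers of $W'$ are connected. At least $q$ of them meet $Y$, since $Y\supseteq Y_{i_1}$. At least $q$ meet its complement, since $Y\subseteq Y_{i_3}$.

If no layer of $W'$ is contained in $Y$, or none is disjoint from $Y$, then $q$ layers of $W'$ each contain an edge leaving $Y$. Otherwise every column of $W'$ contains such an edge, and there are at least $2N\ge q$ columns. Together with the $hq$ edges in the removed copy, this gives $(h+1)q$ edges. ∎

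**Proof of Proposition 6.** Write $F=F(\Lambda,q,h,M)$. Let $g$ be an encoding with auxiliary variables $Z$, where $|Z|\le e$. Suppose that $\mathsf{fw}(g,T)<2^{\min(N,hq/61)}$ for some vtree $T$. Call the variables of $A\cup Z$ *marked*. In this proof, "edge" means an edge of one of the copies of $W_h$.

*(a) Fewer than $hq$ edges leave each $X_t$.* We use a standard induced matching argument, see [1, 5]. Suppose that at least $hq$ edges leave $X_t$. As the degree is at most $6$, at most $61$ edges have an end in or adjacent to a given edge. A greedy choice therefore gives an induced matching $u_1v_1,\dots,u_\ell v_\ell$ with $u_i\in X_t$, $v_i\notin X_t$ and $\ell\ge hq/61$.

For $J\subseteq\{1,\dots,\ell\}$, set $u_i=0$ for $i\in J$, set $v_i=0$ for $i\notin J$, set all other vertices to $1$, and assign $\alpha_0$ to $A$. This satisfies $F$, so it extends to a model $\tau_J$ of $g$. If $i\in J\setminus J'$, then combining $\tau_J$ on $X_t$ with $\tau_{J'}$ outside $X_t$ falsifies $u_i\vee v_i$, and hence $g$. So $S_g(X_t)\ge2^\ell$, a contradiction.

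*(b) If $X_t$ has no marked variable, then it contains no tail.* Suppose that it contains the tail $z_1,\dots,z_{2N}$. For $J\subseteq\{1,\dots,N\}$, let $\tau_J\in2^{X_t}$ set $z_{2j}=0$ for $j\in J$ and all other variables to $1$. Extend it by $1$ on the remaining vertices and by $\alpha_j$ on $A$, where $0\le j\le N$. The result satisfies $F$ exactly when $j\notin J$.

The $2^N$ functions $F[\tau_J]$ are therefore satisfiable and distinct. Since $F[\tau_J]\equiv\exists Z.g[\tau_J]$, so are the functions $g[\tau_J]$, a contradiction.

*(c) One copy of $W_h$ is read along a path.* Call a node of $T$ a *fork* if both of its children have marked variables below them. There are fewer than $a+e$ forks. By (a), fewer than $2(a+e)hq\le M$ edges leave a set $X_{t'}$ with $t'$ a child of a fork. Choose a copy $W$ of $W_h$ containing none of these edges. Being connected, $W$ is contained in or disjoint from each such $X_{t'}$.

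Walk down from the root. At a fork, go to the child containing $W$ if there is one, and to either child otherwise. At any other internal node, go to the unique child with marked variables below it. The walk ends at a marked leaf.

Each subtree left aside is disjoint from $W$ or has no marked variable, so by (b) it contains no tail of $W$. The sets $X_t\cap V(W)$ along the walk, read upwards, thus satisfy the hypothesis of Lemma 13. At least $hq$ edges leave one of them, contradicting (a). ∎

For the upper bounds, we use essentially the vtree of [6, 7].

**Lemma 14.** *A graph of treewidth at most $k$ has a vtree over its vertices in which $|\mathsf{out}(X_t)|\le k+1$ for every internal node $t$.*

*Proof.* Take a tree decomposition of width at most $k$. Let $Y_p$ be the set of vertices that occur only in bags in the subtree of $p$. Build a vtree for $Y_p$ by first joining the vtrees of the non-empty sets $Y_{p'}$, for the children $p'$ of $p$, and then adding the remaining vertices one at a time.

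A neighbor of a vertex of $Y_{p'}$ lies in $Y_{p'}\cup B_p$. So $\mathsf{out}(X_t)\subseteq B_p$ for the nodes created in the first phase. A neighbor of a vertex of $Y_p$ lies in $B_p$ or in some $Y_{p'}$. So the same inclusion holds in the second phase. ∎

**Proof of Theorem 7.** A leaf induces at most two subfunctions, so the upper bound follows from Lemmas 2 and 14. For the lower bound, let $a=k-1$, and let $\Lambda$ consist of $N=2^a-1$ distinct clauses that each contain one literal of every selector. The formula $F(\Lambda,1,h,2ah)$ with $h=61N$ has primal treewidth at most $k$. By Proposition 6, its factor width is at least $2^N$. ∎

**Proof of Proposition 8.** By standard transformations, we may assume that the decomposition has at most $2n$ nodes, each with at most two children. Repeatedly cut off a minimal proper rooted subtree with at least $L$ nodes. This partitions the tree into connected *pieces* with fewer than $2L$ nodes each. At most $2n/L$ pieces do not contain the root.

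Give each piece $K$ its own copy $x^K$ of every variable in its bags. The variables of a clause form a clique and so lie in some bag. Write the clause using the copies of the piece containing that bag.

Suppose that $K$ is attached to its parent piece $K'$ by the tree edge $pp'$, with $p\in K$ and $p'\in K'$. Add two clauses expressing $x^K=x^{K'}$ for each $x\in B_p\cap B_{p'}$, and let $I_K$ be the set of these variables $x^K$. By connectivity, all copies of a variable are forced to be equal. Identify the copy in the highest piece with the original variable. The auxiliary variables are then those of the sets $I_K$, and there are at most $2n(k+1)/L$ of them. This defines $F'$.

Each piece has a path decomposition with bags of size at most $(k+1)(1+\log 2L)$ in which every original bag is contained in some bag. This is the usual construction [14]: remove a node that leaves components of at most half the size, recurse on them, concatenate the resulting paths, and add the removed bag everywhere. Orient each of these paths vertically. For a non-root piece $K$, add $I_K$ to all bags of its path.

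For each pair $K,K'$ as above, choose one of the bags just constructed for $K'$ that contains the copies of $B_{p'}$. Insert a duplicate directly above it in the path of $K'$, and add $I_K$ to the duplicate. After all insertions, make the top of the path of $K$ a child of this duplicate.

All clauses are now covered. A variable of $I_K$ occupies the whole path of $K$ and the node above it. Any other variable of $K$ occupies a subpath of the path of $K$. So the decomposition is special. Its bags have size at most
$$(k+1)(1+\log2L)+2(k+1)=(k+1)(4+\log L).\qquad ∎$$

**Proof of Theorem 9.** Lemmas 2 and 14 give $\mathsf{fw}_e(F)\le\mathsf{fw}(F)\le2^{(2k+3)^{d-1}}$. Proposition 8 with $L=\lfloor2(k+1)\rho\rfloor+1$ uses fewer than $e+1$ auxiliary variables. With Theorem 3, it gives $\mathsf{fw}_e(F)\le(16L)^{k+1}=2^{O(k\log\rho)}$.

For the lower bound, set
$$a=\lfloor k/2\rfloor,\qquad q=\lfloor k/8\rfloor,\qquad h=\lfloor\tfrac18\log\rho\rfloor,$$
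$$N=\min\left(\tbinom a{d-1},hq\right),\qquad M=2(a+e)hq .$$
We have $q,h\ge1$. Since $1\le d-1<a$, we also have $\binom a{d-1}\ge a\ge q$, and so $q\le N$. Let $\Lambda$ consist of $N$ distinct monotone clauses of length $d-1$.

Then $F(\Lambda,q,h,M)$ is a monotone $d$-CNF of primal treewidth at most $a+4q-3\le k$. Its number of variables is at most
$$a+6qNM3^h\ \le\ (e+1)k^4h^23^h\ \le\ (e+1)k^42^{4h}\ \le\ (e+1)\rho=n,$$
because both $k^4$ and $2^{4h}$ are at most $\sqrt\rho$. It has at most $3n$ edge clauses and at most $n$ other clauses. By Proposition 6,
$$\log\mathsf{fw}_e\big(F(\Lambda,q,h,M)\big)\ \ge\ \min\left(\tbinom a{d-1},\tfrac{hq}{61}\right)=\Omega\big(\min(k^{d-1},k\log\rho)\big).\qquad ∎$$

## C Proofs for Section 5

**Proof of Theorem 11.** We use bipartite expanders [12]. There are constants $\Delta$ and $\delta>0$ such that, for infinitely many $n$, some bipartite graph $H$ on $n$ vertices has maximum degree at most $\Delta$ and at least $\delta n$ edges leaving every set of between $n/3$ and $2n/3$ vertices.

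Let $V_1,V_2$ be the sides of $H$, and take its vertices as variables. For each ordered pair $(u,v)$ of adjacent vertices, with $u\in V_i$, the formula has the clause
$$c_{u,v}=\neg u\vee\neg v\vee\bigvee_{u'\in V_i\setminus\{u\}}u' .$$
It says that if $u$ is the only true variable on its side, then $v$ is false.

*MIM-width.* List $V_1$ and then $V_2$, placing the clauses $c_{u,v}$ directly after $v$. Let $C_i$ be the set of clauses $c_{u,v}$ with $v\in V_i$. The incidence graph consists of all edges between $C_1$ and $V_2$, all edges between $C_2$ and $V_1$, and the edges from each $v$ to the clauses placed after it in its group.

Fix a prefix, and consider the neighborhoods of its vertices outside the prefix.

- All its clauses from $C_1$ have the same neighborhood, and its clauses from $C_2$ have none.
- Apart from its last variable, all its variables from $V_1$ have the same neighborhood $\Gamma$, the part of $C_2$ outside the prefix, and its variables from $V_2$ have none.
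- The neighborhood of the last variable contains $\Gamma$ if that variable is in $V_1$, and is contained in $\Gamma$ otherwise.

So the neighborhoods of the clauses are totally ordered by inclusion, and so are those of the variables. An induced matching cannot use two vertices with nested neighborhoods. It therefore has at most two edges.

*Factor width.* Every vtree has a node $t$ with $n/3\le|X_t|\le2n/3$. At least $\delta n/2$ of the edges of $H$ leaving $X_t$ have their inner end on the same side, say $V_1$. Since the degree is bounded, they contain an induced matching $v_1u_1,\dots,v_\ell u_\ell$ of $H$ with $v_i\in X_t\cap V_1$, $u_i\notin X_t$ and $\ell=\Omega(n)$.

For $J\subseteq\{1,\dots,\ell\}$, let $\tau_J\in2^{X_t}$ set exactly the $v_j$ with $j\in J$ to $1$. Extending it by zeros gives a model. Now extend it instead by setting only $u_i$ to $1$. If $i\in J$, this falsifies $c_{u_i,v_i}$. If $i\notin J$, no edge of $H$ has two true ends, so all clauses are satisfied. The $2^\ell$ assignments $\tau_J$ thus induce distinct satisfiable subfunctions. ∎
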